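\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{Multiple Kernel Learning Matches Every Multi-view Metric\\ up to an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much supervised multi-view learning gains by learning metrics between the views instead of one weight per view, as multiple kernel learning (MKL) does.
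For $v$ views, we prove that the hypothesis class of \emph{any} family of multi-view metrics lies in an entropy-constrained MKL class, built on the same kernels, whose worst-case Rademacher complexity is larger by a factor $O(\log\log v)$.
For families that do not depend on a choice of basis within each view, a suitable MKL class loses only $O(\sqrt{\log\log v})$ in the worst case, and another loses $O((\log v)^{1/4})$ on every normalized sample.
All three orders are optimal.
We also give a one-pass algorithm that uses no between-view metric and comes within $O(\log\log v)$ of the minimax excess risk of any given class.
\end{abstract}

\section{Introduction}

In this paper we compare the two main kernel approaches to learning from examples observed under $v$ views.
Multiple kernel learning (MKL) attaches a kernel to each view and learns a nonnegative combination of these kernels~\cite{lanckriet,kloft}.
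Vector-valued methods use a matrix-valued kernel, which also relates each view to the others~\cite{kadri,minh}.
Huusari, Kadri and Capponi~\cite{huusari} proposed to learn this kernel through a block metric with within-view and between-view parts, and bounded the Rademacher complexity of the resulting class.
The purpose of the between-view blocks is to go beyond MKL.
In the classification experiments of~\cite{huusari}, however, the learned metrics, a fixed block-diagonal metric and MKL perform almost identically.
Would a better regularizer on the metric change this?

Existing bounds do not answer the question, because they treat one kind of regularizer at a time.
They cover $\ell_1$ and $\ell_p$ constraints on kernel weights~\cite{cortes,kloft}, structured sparsity norms~\cite{maurer} and the Frobenius ball of metrics~\cite{huusari}.
Many norms are known to have an exact MKL formulation~\cite{bach}, but a class defined by metrics can be at multiplicative distance $\sqrt v$ from every MKL class.
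The closest general results belong to other settings.
Diagonal methods are near-optimal for quadratically convex sets, both in the Gaussian sequence model~\cite{donoho} and in stochastic optimization~\cite{levy}.
In online learning, mirror descent is near-optimal for a suitable regularizer, which depends on the whole class and is not explicit~\cite{srebro}.
We make no assumption of quadratic convexity, and we compare with all statistical learning algorithms.

Our contributions are as follows: 1) we show that, up to a factor $\log\log v$, an arbitrary family of metrics can be replaced by a prior on the views and a scale; 2) we derive an algorithm that is minimax optimal up to this factor; 3) we bound the Rademacher complexity of the best MKL class containing a given class; and 4) we prove matching lower bounds. Table~\ref{tab} lists the resulting orders.

\begin{table}[h]
\centering
\caption{Largest possible advantage of a family of metrics over the best MKL class containing its hypotheses, as a ratio of Rademacher complexities.}\label{tab}
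\medskip
\begin{tabular}{lll}
\toprule
Family of metrics & Comparison & Order of the ratio\\
\midrule
arbitrary & worst case & $\log\log v$\\
isotropic & worst case & $\sqrt{\log\log v}$\\
isotropic and exchangeable & worst case & $1$\\
isotropic & sample by sample & $(\log v)^{1/4}$\\
\bottomrule
\end{tabular}
\end{table}

Several tools come from earlier work.
Building a density from the absence of large disjoint families is the idea behind the factorization theorems of Nikishin and Pisier~\cite{pisier}, and our thinning of such families follows Rosenthal~\cite{rosenthal}.
Related Orlicz-type and iterated-logarithm phenomena occur for the cotype of operators on $C(K)$~\cite{montgomery,talagrand}.
The algorithm uses a potential of the kind introduced by McMahan and Orabona~\cite{mcmahan}, applied block by block as in~\cite{streeter}.
Entropy penalties on kernel weights appear in~\cite{xu}.
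To our knowledge, the universality of these constructions and the sharp orders in Table~\ref{tab} are new.

\section{Preliminaries}

We first describe the hypothesis classes of metric learning and of MKL, and then the quantities used to compare them.
Throughout, $v\ge2$, the sample size satisfies $n\ge\log_2v$, and $C,c>0$ are universal constants. We put
\[
L_v=1+\log\lceil\log_2v\rceil ,
\]
which is of order $\log\log v$.

\subsection{Multi-view metrics and their hypothesis classes}

View $l$ has a real Hilbert feature space $\Hs_l\neq\{0\}$ and a kernel bounded by one.
We identify an example with its features $x=(x^1,\dots,x^v)$, where $\|x^l\|\le1$.
A vector $w=(w_1,\dots,w_v)\in\bigoplus_l\Hs_l$ has a predictor $f_w$ and a \emph{profile} $|w|$:
\[
f_w(x)=\sum_{l=1}^v\ip{w_l}{x^l},\qquad |w|=(\|w_1\|,\dots,\|w_v\|).
\]
A \emph{metric} is a positive semidefinite block operator $\A=(\A_{lm})$ on $\bigoplus_l\Hs_l$.
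It defines the matrix-valued kernel $K(x,z)_{lm}=\ip{x^l}{\A_{lm}z^m}$.
Choosing $\A$ in a bounded family $\Delta$, choosing a function in the unit ball of the associated space, and summing its $v$ outputs gives the predictors $f_w$ with $w$ in
\[
\W_\Delta=\{\A^{1/2}u:\A\in\Delta,\ \|u\|\le1\}=\{w: ww^\top\preceq\A\text{ for some }\A\in\Delta\}.
\]
Output weights, fixed or learned, can be absorbed into $\Delta$.

\begin{de}[class]
A class is a bounded convex set $\W=-\W\neq\{0\}$ in $\bigoplus_l\Hs_l$.
It is \emph{isotropic} if membership of $w$ depends only on $|w|$.
An isotropic class is \emph{exchangeable} if its set of profiles is invariant under permutations of the views.
\end{de}

Every nonzero convex family $\Delta$ gives a class, and every class arises from $\Delta=\conv\{ww^\top:w\in\W\}$.
A nonconvex family can be handled through the convex hull of $\W_\Delta$, which has the same Rademacher complexity.
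The class is isotropic whenever $\Delta$ is unchanged by orthogonal changes of basis within the views.
This holds for all constraints on the spectrum of $\A$ or on the singular values of its blocks.

\begin{de}[MKL class]
For a bounded convex set $\Theta\subset\R_+^v$ of kernel weights, let
\[
\M_\Theta=\Big\{w:\ \sum_l\|w_l\|^2/\theta_l\le1\text{ for some }\theta\in\Theta\Big\},
\]
where $0/0=0$. This is the class of the metrics $\mathrm{blockdiag}(\theta_1\mathbf I,\dots,\theta_v\mathbf I)$, $\theta\in\Theta$.
\end{de}

\subsection{Measures of complexity}

Let $\sigma_1,\dots,\sigma_n$ be independent random signs.
The empirical and worst-case Rademacher complexities~\cite{bartlett} are
\[
\hat\Rad_n(\W)=\frac1n\E\sup_{w\in\W}\sum_{i=1}^n\sigma_if_w(x_i),\qquad
\Rad_n(\W)=\sup_{\|x_i^l\|\le1}\hat\Rad_n(\W).
\]
Thus $\Rad_n$ is the best bound available when all that is known about the data is that the kernels are bounded.
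Writing $Z_l=n^{-1/2}\|\sum_i\sigma_ix_i^l\|$, we have, for isotropic $\W$ and for any $\Theta$,
\begin{equation}\label{eq:dual}
\sqrt n\,\hat\Rad_n(\W)=\E\sup_{w\in\W}\sum_l\|w_l\|Z_l,\qquad
\sqrt n\,\hat\Rad_n(\M_\Theta)=\E\sup_{\theta\in\Theta}\Big(\sum_l\theta_lZ_l^2\Big)^{1/2}.
\end{equation}
We also use the minimax excess risk for the absolute loss,
\[
\mathcal E_n(\W)=\inf_{\hat f}\sup_P\Big(\E|y-\hat f(x)|-\inf_{w\in\W}\E|y-f_w(x)|\Big).
\]
Here $P$ ranges over laws of $(x,y)$ with bounded labels.
The infimum is over all algorithms trained on $n$ independent examples, with no restriction on their running time or on the form of their output.

\section{From Between-view Metrics to Kernel Weights}

In this section we associate a prior on the views with every class.
We use it to obtain a learning algorithm and, after an illustration, to bound Rademacher complexities.

\subsection{Entropic kernel weights}

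For a positive probability vector $\pi\in\R^v$ and $s>0$, consider the convex set
\[
\Theta(\pi,s)=\Big\{\theta\in\R_+^v:\ \sum_l\theta_l\log\Big(e+\frac{\theta_l}{s^2\pi_l}\Big)\le s^2\Big\}.
\]
The following condition will place a class inside $\M_{\Theta(\pi,s)}$.

\begin{de}[certificate]
A triple $(\pi,\alpha,s)$ with $0<\alpha\le s$ is a certificate for $\W$ if, for all $w\in\W$,
\begin{equation}\label{eq:cert}
\sum_l\|w_l\|\sqrt{h_l(w)}\le s,\qquad\text{where}\quad h_l(w)=\log\Big(e+\frac{\|w_l\|}{\alpha\pi_l}\Big).
\end{equation}
\end{de}

The obstacle to a small certificate is a large number of predictors that rely on different views.
For an integer $p\ge0$, let $\delta_p$ be the supremum of all $\delta$ for which there are $w^1,\dots,w^{2^p}\in\W$ and disjoint sets of views $S_1,\dots,S_{2^p}$ with $\sum_{l\in S_a}\|w^a_l\|\ge\delta$ for every $a$.
Then $\delta_p=0$ when $2^p>v$. Put
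\[
B=\delta_0=\sup_{w\in\W}\sum_l\|w_l\|,\qquad \lambda=\max_{p\ge0}\sqrt{p+1}\,\delta_p\ \ge B.
\]
The next two lemmas show that every learner pays for this obstacle, and that it is essentially the only one.

\begin{lem}\label{lem:lower}
Every class satisfies $\sqrt n\,\Rad_n(\W)\ge\lambda/14$ and $\sqrt n\,\mathcal E_n(\W)\ge\lambda/42$.
\end{lem}

\begin{lem}\label{lem:density}
Every class has a certificate of the form $(\pi,\lambda,4L_v\lambda)$.
\end{lem}

The proofs are in Appendix~\ref{app:lemmas}.

\subsection{Algorithm}

For $1\le i\le n$ and a vector $z\neq0$ in a Hilbert space, define
\[
G_i(z)=\exp\Big(\frac{\|z\|^2}{2(n+i)}-\frac{i-1}{2n}\Big)\sinh\Big(\frac{\|z\|}{n+i}\Big)\frac{z}{\|z\|},
\]
and let $G_i(0)=0$.
Algorithm~\ref{alg} keeps one learner per view and adds their predictions.
The learners share only the derivative of the loss.
Since only $\|z^l\|$ and $\ip{z^l}{x_i^l}$ are needed, training takes $\mathcal O(vn^2)$ kernel evaluations and arithmetic operations.

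\begin{algorithm}[h]
\caption{Sum of single-view learners, given a certificate $(\pi,\alpha,s)$}\label{alg}
\begin{algorithmic}
\State \textbf{Initialize} $z^l=0$ for $l=1,\dots,v$
\For{$i=1,\dots,n$}
\State Set $w^{(i)}_l=\alpha\pi_l\sqrt n\,G_i(z^l)$ for all $l$, and predict $\hat y_i=f_{w^{(i)}}(x_i)$
\State Observe the loss $V_i$ and take $g_i\in-\partial V_i(\hat y_i)$
\State Update $z^l\gets z^l+g_ix_i^l$ for all $l$
\EndFor
\State \Return $\bar w=\frac1n\sum_iw^{(i)}$
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{th:alg}
Let $\W$ be any class, and run Algorithm~\ref{alg} with the certificate of Lemma~\ref{lem:density}.
For every sequence of examples and convex $1$-Lipschitz losses, and every $w\in\W$,
\[
\frac1n\sum_{i=1}^n\big(V_i(\hat y_i)-V_i(f_w(x_i))\big)\le CL_v\min\{\Rad_n(\W),\mathcal E_n(\W)\}.
\]
For independent and identically distributed data, the expected excess risk of $f_{\bar w}$ over $\W$ obeys the same bound.
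\end{theo}

The proof is in Appendix~\ref{app:upper}.
In particular, for the absolute loss, no method of learning a metric improves on the distribution-free guarantee of Algorithm~\ref{alg} by more than $O(\log\log v)$.
The certificate depends on the class but not on the data.
We do not claim that it can be computed efficiently from an arbitrary description of $\Delta$.

\subsection{Illustration}

For the two regularizers of~\cite{huusari} the passage to MKL is exact.
The first is the Frobenius norm.
The second is a group norm in which $\A_{lm}$ and $\A_{ml}$ form one group:
\[
\Omega(\A)=\sum_l\|\A_{ll}\|_F+\sqrt2\sum_{l<m}\|\A_{lm}\|_F .
\]

\begin{prop}\label{prop}
Let $\beta=1/\sqrt2$. The metrics with $\|\A\|_F\le1$, and those with $\Omega(\A)\le1$, give respectively
\[
\Big\{w:\sum_l\|w_l\|^2\le1\Big\}\quad\text{and}\quad
\Big\{w:\beta\Big(\sum_l\|w_l\|\Big)^2+(1-\beta)\sum_l\|w_l\|^2\le1\Big\}.
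\]
Both are MKL classes.
\end{prop}

The first is the class of the fixed identity metric, and the second is that of elastic-net MKL~\cite{tomioka}.
The proof (Appendix~\ref{app:prop}) holds for any features, including the kernel columns and Nystr\"om features used in~\cite{huusari}.
This agrees with the similar accuracies reported there.

Exact equivalence is not the general situation.
The class $\{w:\max_l\|w_l\|\le1\}$ comes from the constraint $\max_{l,m}\|\A_{lm}\|_F\le1$.
Any MKL class containing it has a weight vector with $\sum_l1/\theta_l\le1$, and so contains a $w$ with some $\|w_l\|\ge\sqrt v$.
The enlargement may therefore be polynomial in $v$ geometrically, while, as we show next, it costs almost nothing statistically.

\subsection{Rademacher complexity bounds}

We now state the main comparison. The sets of weights in it do not depend on $n$.

\begin{theo}\label{th:main}
Let $\W$ be a class.
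\begin{enumerate}[i.]
\item There are $\pi$ and $s$ such that $\W\subset\M_{\Theta(\pi,s)}$ and
\[
\Rad_n(\M_{\Theta(\pi,s)})\le CL_v\,\Rad_n(\W).
\]
\item If $\W$ is isotropic, there is a convex $\Theta$ such that $\W\subset\M_\Theta$ and
\[
\Rad_n(\M_\Theta)\le C\sqrt{L_v}\,\Rad_n(\W).
\]
\item If $\W$ is isotropic and exchangeable, part i holds with $\pi$ uniform and $L_v$ replaced by $1$.
\end{enumerate}
\end{theo}

By part iii, one fixed MKL regularizer, with only its scale tuned, matches every isotropic regularizer that treats the views alike.

For isotropic classes the comparison extends to individual samples.
Call a sample \emph{normalized} if $\|x_i^l\|=1$ for all $i$ and $l$, as is the case with Gaussian kernels.

\begin{theo}\label{th:sample}
Let $\W$ be isotropic and $\Theta=B\cdot\conv\{|w|:w\in\W\}$. Then $\W\subset\M_\Theta$, and on every normalized sample
\[
\hat\Rad_n(\M_\Theta)\le(8\log v+4)^{1/4}\,\hat\Rad_n(\W).
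\]
\end{theo}

Both theorems are proved in Appendix~\ref{app:upper}.
Theorem~\ref{th:sample} allows arbitrary dependence between the views.
It cannot hold without isotropy: a segment $[-w,w]$ has complexity zero on a sample orthogonal to $w$.

\section{Lower Bounds}

Here we show that between-view metrics do have an unbounded advantage over MKL, of exactly the size that Theorems~\ref{th:main} and~\ref{th:sample} allow.

\begin{theo}\label{th:lower}
For every $v\ge2$ there are classes $\W_1,\W_2,\W_3$ on finite-dimensional feature spaces, the last two isotropic, such that for all $n\ge\log_2v$ and all $\Theta$:
\begin{enumerate}[i.]
\item if $\W_1\subset\M_\Theta$, then $\Rad_n(\M_\Theta)\ge cL_v\,\Rad_n(\W_1)$;
\item if $\W_2\subset\M_\Theta$, then $\Rad_n(\M_\Theta)\ge c\sqrt{L_v}\,\Rad_n(\W_2)$;
\item if $\W_3\subset\M_\Theta$, then $\hat\Rad_n(\M_\Theta)\ge c(\log v)^{1/4}\,\hat\Rad_n(\W_3)$ on some normalized sample.
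\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app:lower}.
In the first two constructions the views form $M\asymp\log\log v$ groups.
Group $m$ offers a choice worth about $4^m$ bits at amplitude $2^{-m}$, so each group alone has complexity of order $n^{-1/2}$.
The between-view blocks tie the choices together, and the whole class still has complexity of order $n^{-1/2}$.
Kernel weights cannot express these ties, and MKL pays a factor $M$ in the first construction and $\sqrt M$ in the second.

\section{Conclusion}

We have determined how far learned multi-view metrics can improve on MKL when only boundedness of the kernels is assumed.
The factor is of order $\log\log v$ in general and $\sqrt{\log\log v}$ for isotropic regularizers.
For the latter it is at most of order $(\log v)^{1/4}$ on every normalized sample.
A gain polynomial in $v$ therefore needs both a regularizer that is not isotropic and data that fit it.
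Co-regularization with unlabeled examples~\cite{rosenberg} is a method of this kind, and our results do not limit it.
We leave open whether the factor in Theorem~\ref{th:sample} becomes constant when $\Theta$ may depend on the Gram matrices.

\appendix
\section{Appendix}

\subsection{Estimates for random signs}

Let $\|Y\|_{\psi_2}=\inf\{K>0:\E e^{Y^2/K^2}\le2\}$. We use three standard facts.
\begin{enumerate}[(F1)]
\item In a Hilbert space, $\E\|\sum_i\sigma_iu_i\|\ge(\frac12\sum_i\|u_i\|^2)^{1/2}$~\cite{latala}.
\item For real $a_i$, $\|\sum_i\sigma_ia_i\|_{\psi_2}\le2(\sum_ia_i^2)^{1/2}$.
\item If $\mathbf D$ is symmetric with zero diagonal, then $\|\sigma^\top\mathbf D\sigma\|_{L_r}\le\sqrt2(r-1)\|\mathbf D\|_F$ for $r\ge2$~\cite{bonami}. Hence $\big\||\sigma^\top\mathbf D\sigma|^{1/2}\big\|_{\psi_2}\le C\|\mathbf D\|_F^{1/2}$.
\end{enumerate}

\paragraph{Block signs.}
For $1\le p\le n$, split $\{1,\dots,n\}$ into blocks $I_1,\dots,I_p$, each of size at least $n/(2p)$.
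For $b\in\{\pm1\}^p$ let $\chi_b(i)=b_j$ when $i\in I_j$. Define
\begin{equation}\label{eq:block}
U_p=\max_b\frac1{\sqrt n}\sum_i\sigma_i\chi_b(i)=\frac1{\sqrt n}\sum_{j=1}^p\Big|\sum_{i\in I_j}\sigma_i\Big|,
\qquad\text{so that}\quad \frac{\sqrt p}2\le\E U_p\le\sqrt p .
\end{equation}
The two bounds follow from (F1) and the Cauchy--Schwarz inequality.
If ties are broken at random, the maximizing $b$ is uniform and independent of $U_p$.

\paragraph{A potential.}
Let $\Psi_i(z)=\exp\big(\frac{\|z\|^2}{2(n+i)}-\frac i{2n}\big)$. For $\|x\|\le1$ and $1\le i\le n$,
\begin{equation}\label{eq:pot}
\Psi_i(z+x)\le\Psi_{i-1}(z)+\ip{G_i(z)}{x}.
\end{equation}
To see this, put $r=n+i$ and write $\ip zx=u\|z\|$ with $|u|\le1$. Then
\[
\Psi_i(z+x)\le\exp\Big(\frac{\|z\|^2}{2r}-\frac{i-1}{2n}\Big)e^{u\|z\|/r}.
\]
Now use $e^{ua}\le\cosh a+u\sinh a$, then $\cosh a\le e^{a^2/2}$, and finally $\frac1r+\frac1{r^2}\le\frac1{r-1}$.

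Apply~\eqref{eq:pot} to the increments $\sigma_ix_i^l$ and take expectations.
The linear terms vanish and $\Psi_0(0)=1$, so on every sample
\begin{equation}\label{eq:subg}
\E e^{Z_l^2/4}\le\sqrt e .
\end{equation}

\subsection{Proofs of Lemmas~\ref{lem:lower} and~\ref{lem:density}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
\emph{Shattering.}
We first find examples $x_1,\dots,x_k$, with $1\le k\le\log_2v$, and a number $\gamma$ with $\gamma\sqrt k\ge\lambda/7$, such that
\begin{equation}\label{eq:shatter}
\text{for every }b\in\{\pm1\}^k\text{ there is }w\in\W\text{ with }b_jf_w(x_j)\ge\gamma\text{ for all }j.
\end{equation}
Let $p$ attain the maximum defining $\lambda$. Since $\lambda>0$, we have $2^p\le v$.

If $p\le11$, then $\lambda\le\sqrt{12}B$.
Choose $w\in\W$ with $\sum_l\|w_l\|\ge B/2$, and let $x_1^l$ be a unit vector in the direction of $w_l$.
Then $\pm w$ give~\eqref{eq:shatter} with $k=1$ and $\gamma=B/2\ge\lambda/7$.

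If $p\ge12$, take $2^p$ predictors $w^a$ and disjoint sets $S_a$ as in the definition of $\delta_p$, with $\delta=\delta_p/2$.
For $l\in S_a$, let $u_l$ be a unit vector in the direction of $w^a_l$.
The numbers $c_{ab}=\sum_{l\in S_b}\ip{w^a_l}{u_l}$ satisfy
\[
c_{aa}\ge\delta,\qquad\sum_b|c_{ab}|\le B\le\lambda=2\sqrt{p+1}\,\delta .
\]
Let $k=\lfloor p/2\rfloor$, and draw a uniformly random set $J$ of $2^{k+1}$ indices.
Given $a\in J$, the mean of $\sum_{b\in J\setminus\{a\}}|c_{ab}|$ is at most $2^{k+1-p}B$.
This is at most $\delta/4$, because $2^{p/2}\ge16\sqrt{p+1}$.
By Markov's inequality, some $J$ contains $2^k$ indices $a$ for which this sum is at most $\delta/2$.
Keep these indices and relabel them by $\{\pm1\}^k$.
Set $x_j^l=b_ju_l$ if $l\in S_b$ for a kept index $b$, and $x_j^l=0$ otherwise. Then
\[
a_jf_{w^a}(x_j)=\sum_ba_jb_jc_{ab}\ge\delta/2.
\]
So~\eqref{eq:shatter} holds with $\gamma=\delta_p/4$, and $k\ge(p+1)/3$ gives $\gamma\sqrt k\ge\lambda/7$.

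\emph{Rademacher complexity.}
Repeat $x_j$ on the block $I_j$ of a partition into $k$ blocks.
By~\eqref{eq:shatter} and~\eqref{eq:block}, $\sqrt n\,\Rad_n(\W)\ge\gamma\E U_k\ge\lambda/14$.

\emph{Excess risk.}
We apply Assouad's argument.
The convex hull of the $2^k$ vectors $(f_w(x_j))_j$ in~\eqref{eq:shatter} has support function at least $\gamma\|\cdot\|_1$, so it contains $[-\gamma,\gamma]^k$.
Hence every pattern $\gamma b$ is attained exactly in $\W$.

Let $\eta=\frac12\sqrt{k/n}\le\frac12$.
Under $P_b$, let $x$ be uniform on $x_1,\dots,x_k$, and let $y\in\{\pm\gamma\}$ have conditional mean $\gamma\eta b_j$ at $x_j$.
Clipping $\hat f$ to $[-\gamma,\gamma]$ does not increase its loss.
After clipping, its excess risk is at least
\[
\frac\eta k\sum_j\big(\gamma-b_j\E\hat f(x_j)\big).
\]
If $b$ and $b'$ differ in one coordinate, then
\[
\mathrm{KL}(P_b^n\|P_{b'}^n)=\frac nk\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3n\eta^2}{k}=\frac34 .
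\]
By Pinsker's inequality their total variation distance is at most $2/3$.
So the average over $b$ of $b_j\E\hat f(x_j)$ is at most $2\gamma/3$.
Thus $\mathcal E_n(\W)\ge\eta\gamma/3\ge\lambda/(42\sqrt n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Let $T=\{|w|:w\in\W\}$ and $P=\lceil\log_2v\rceil$, and write $t(S)=\sum_{l\in S}t_l$.

\emph{One scale.}
Fix $1\le p\le P$ and put $\delta=\lambda/\sqrt{p+1}\ge\delta_p$.
For as long as possible, choose $t^1,t^2,\ldots\in T$ such that
\[
t^j(S_j)>2\delta,\qquad\text{where}\quad S_j=\Big\{l:\ t^j_l>4^p\sum_{i<j}t^i_l\Big\}.
\]
Suppose that $2^p$ profiles can be chosen.
For $i<j$ we have $t^i(S_j)\le4^{-p}t^j(S_j)\le4^{-p}\lambda$.
The sets $S_i'=S_i\setminus\bigcup_{i<j\le2^p}S_j$ are disjoint, and
\[
t^i(S_i')>2\delta-2^{-p}\lambda\ge\delta .
\]
This contradicts $\delta_p\le\delta$, so the process stops earlier.
The sum $\nu^p$ of the chosen profiles then has total mass at most $2^p\lambda$, and
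\begin{equation}\label{eq:tail}
t\big(\{l:t_l>4^p\nu^p_l\}\big)\le\frac{2\lambda}{\sqrt{p+1}}\qquad\text{for all }t\in T.
\end{equation}

\emph{All scales.}
Choose a probability vector $\pi$ with
\[
\pi_l\ge\frac1{2v}+\frac1{2\lambda}\sum_{p=1}^P4^{-p}\nu_l^p .
\]
This is possible because the right-hand sides sum to at most one.
For $t=|w|\in T$, let $p_l$ be the least integer $p\ge1$ with $t_l\le2\cdot16^p\lambda\pi_l$.
Since $t_l\le\lambda\le2v\lambda\pi_l$, we have $p_l\le P$.
With $\alpha=\lambda$ we also have $h_l(w)\le\log(e+2\cdot16^{p_l})\le4p_l$.

If $p_l>p\ge1$, then $t_l>4^p\nu_l^p$.
So~\eqref{eq:tail} gives $t(\{l:p_l>p\})\le2\lambda/\sqrt{p+1}$, and this also holds for $p=0$ because $B\le\lambda$. Therefore
\[
\sum_lt_l\sqrt{h_l(w)}\le2\sum_{p=0}^{P-1}\big(\sqrt{p+1}-\sqrt p\big)\,t(\{l:p_l>p\})
\le4\lambda\sum_{p=0}^{P-1}\frac1{p+1}\le4\lambda L_v .\qedhere
\]
\end{proof}

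\subsection{Proofs of Theorems~\ref{th:alg}, \ref{th:main} and~\ref{th:sample}}\label{app:upper}

Given a certificate $(\pi,\alpha,s)$ and $w\in\W$, write $t=|w|$ and $h_l=h_l(w)\ge1$. For every real $\zeta$,
\begin{equation}\label{eq:key}
\zeta>4\sqrt{h_l}\quad\Longrightarrow\quad t_l\zeta^2\le\alpha\pi_le^{\zeta^2/4}.
\end{equation}
Indeed, $t_l\le\alpha\pi_le^{h_l}\le\alpha\pi_le^{\zeta^2/16}$, and $\zeta^2\le e^{3\zeta^2/16}$ when $\zeta\ge4$.

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Let $\zeta_l=n^{-1/2}\|\sum_ig_ix_i^l\|$.
By convexity of the losses and by summing~\eqref{eq:pot} in each view,
\[
\sum_i\big(V_i(\hat y_i)-V_i(f_w(x_i))\big)\le\sum_ig_i\big(f_w(x_i)-\hat y_i\big)
\le\sqrt n\sum_l\Big(t_l\zeta_l-\alpha\pi_l\big(e^{\zeta_l^2/4-1/2}-1\big)\Big).
\]
By~\eqref{eq:key}, $t_l\zeta_l\le4t_l\sqrt{h_l}+\frac14\alpha\pi_le^{\zeta_l^2/4}$.
As $\frac14<e^{-1/2}$, the right-hand side is at most $\sqrt n(4s+\alpha)\le17L_v\lambda\sqrt n$.
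Lemma~\ref{lem:lower} gives the first claim.
For independent data, $w^{(i)}$ is independent of the $i$-th example.
Taking expectations and using convexity of the risk gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\rho=\sqrt n\,\Rad_n(\W)$.
Given any certificate, associate with $w\in\W$ the weights
\[
\theta_l(w)=\frac{s\,t_l}{\sqrt{h_l}} .
\]
By~\eqref{eq:cert}, $\sum_lt_l^2/\theta_l(w)\le1$.
Since $\theta_l(w)/(s^2\pi_l)\le t_l/(\alpha\pi_l)$, we also have
\[
\sum_l\theta_l(w)\log\Big(e+\frac{\theta_l(w)}{s^2\pi_l}\Big)\le s\sum_lt_l\sqrt{h_l}\le s^2.
\]
Hence $\W\subset\M_{\Theta(\pi,s)}$.
Young's inequality $ab\le a\log(e+a)+e^b$, valid for $a\ge0$, gives for every $\theta\in\Theta(\pi,s)$
\[
\frac14\sum_l\theta_lZ_l^2\le s^2+s^2\sum_l\pi_le^{Z_l^2/4}.
\]
Together with~\eqref{eq:dual}, \eqref{eq:subg} and Jensen's inequality, this yields
\begin{equation}\label{eq:ent}
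\sqrt n\,\Rad_n(\M_{\Theta(\pi,s)})\le4s .
\end{equation}

\emph{Part i.}
Use the certificate of Lemma~\ref{lem:density}.
By Lemma~\ref{lem:lower}, $\alpha\le14\rho$ and $s\le56L_v\rho$. Now apply~\eqref{eq:ent}.

\emph{Part ii.}
With the same certificate, let $\Theta=\conv\{\theta(w):w\in\W\}$, so that $\W\subset\M_\Theta$.
Separate the views according to whether $Z_l\le4\sqrt{h_l}$, and use~\eqref{eq:key}:
\[
\sum_l\theta_l(w)Z_l^2\le4s\sum_lt_lZ_l+s\alpha\sum_l\pi_le^{Z_l^2/4}.
\]
Take the supremum over $w$ and then expectations.
Since $\W$ is isotropic, \eqref{eq:dual} and~\eqref{eq:subg} give
\[
n\,\Rad_n(\M_\Theta)^2\le s\,(4\rho+\sqrt e\,\alpha)\le1600L_v\rho^2 .
\]

\emph{Part iii.}
Let $\pi$ be uniform, $\alpha=B$ and $s=\sup_w\sum_lt_l\sqrt{h_l}\ge B$.
By~\eqref{eq:ent} it suffices to show that $s\le C\rho$.
By exchangeability we may assume $t_1\ge\dots\ge t_v$, so $t_l\le B/l$.
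With $k_l=\lfloor\log_{16}(v/l)\rfloor$ we get $h_l\le\log(e+v/l)\le3(k_l+1)$, and hence
\begin{equation}\label{eq:sym}
\sum_lt_l\sqrt{h_l}\le\sqrt3\Big(B+\sum_lt_l\sqrt{k_l}\Big).
\end{equation}

Take the random sample $x_i^l=\varepsilon_{il}u_l$, where the $u_l$ are unit vectors and the $\varepsilon_{il}$ are independent signs.
The $Z_l$ are then independent, each distributed as $n^{-1/2}|\sum_i\sigma_i|$.
By~\eqref{eq:dual} and (F1), $B\le\sqrt2\rho$.
By the Paley--Zygmund inequality, a sum of $m$ signs is at least $\sqrt m/2$ with probability at least $3/32$.
Splitting into $k$ blocks gives $\Pb(Z_l\ge\sqrt{k/8})\ge16^{-k}$ for $1\le k\le n$.

A binomial variable reaches the integer part of its mean with probability at least $1/2$, and $v16^{-k_l}\ge l$.
So the $l$-th largest value $Z_l^*$ among $Z_1,\dots,Z_v$ satisfies $\E Z^*_l\ge\frac12\sqrt{k_l/8}$.
Exchangeability and~\eqref{eq:dual} give $\rho\ge\sum_lt_l\E Z_l^*$.
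Both terms in~\eqref{eq:sym} are therefore at most $C\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sample}]
For $t=|w|$ and $\theta=Bt$ we have $\sum_lt_l^2/\theta_l\le1$, so $\W\subset\M_\Theta$.
Let $N=\sup_{w\in\W}\sum_l\|w_l\|Z_l$.
By~\eqref{eq:dual} and the Cauchy--Schwarz inequality,
\[
\sqrt n\,\hat\Rad_n(\M_\Theta)\le\E\big(BN\max_lZ_l\big)^{1/2}\le\big(B\cdot\E N\cdot\E\max_lZ_l\big)^{1/2}.
\]
On a normalized sample, (F1) gives $B\le\sqrt2\E N$.
By~\eqref{eq:subg} and Jensen's inequality, $\E\max_lZ_l\le(4\log v+2)^{1/2}$.
Since $\E N=\sqrt n\,\hat\Rad_n(\W)$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Put $q_m=2^{4^m}$. The following lemma is what prevents the groups of views from adding up.

\begin{lem}\label{lem:scales}
Let $Y_m(a)$, for $1\le m\le M$ and $a$ in a finite set, be random variables with arbitrary dependence.
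Suppose that $\|Y_m(a)\|_{\psi_2}\le s_m(a)\le1$ and $\sum_as_m(a)^4\le q_m$ for every $m$. Then
\[
\E\max_a\sum_{m=1}^M2^{-m}|Y_m(a)|\le9 .
\]
\end{lem}

\begin{proof}
Let $X_a=\sum_m2^{-m}|Y_m(a)|$ and $\mu(a)=\sum_m2^{-m}s_m(a)^4/q_m$, so that $\sum_a\mu(a)\le1$.
If $\mu(a)=0$, then $X_a=0$.
Otherwise write $\mu(a)=2^{1-\kappa}$ with $\kappa\ge1$. Then
\[
s_m(a)^4\le2^mq_m\mu(a)\le2^{2\cdot4^m-\kappa}.
\]
For $4^m<\kappa/4$ this gives $s_m(a)\le2^{-\kappa/8}\le2/\sqrt\kappa$.
The remaining $m$ have total weight $\sum2^{-m}\le4/\sqrt\kappa$.
Hence $\|X_a\|_{\psi_2}\le6/\sqrt\kappa$.
For $u\ge1$ we have $u^2\kappa\ge\kappa+u^2-1$, and so
\[
\Pb(X_a>6u)\le2e^{-u^2\kappa}\le\mu(a)e^{1-u^2}.
\]
Summing over $a$ and integrating gives $\E\max_aX_a\le6(1+\int_1^\infty e^{1-u^2}du)\le9$.
\end{proof}

In parts i and ii the ratio of complexities is always at least one, so we may assume $v\ge2^{20}$.
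Let $M\ge1$ be the largest integer with $q_M^5\le v$. Then $M\ge cL_v$ and $4^M\le n$.
Each construction uses at most $v$ views, and its predictors vanish on the others.

\subsubsection*{Part i: arbitrary classes}

The views are the pairs $(m,b)$ with $1\le m\le M$ and $b\in\{\pm1\}^{4^m}$.
Let $\mathcal I=\prod_m\{\pm1\}^{4^m}$.
Every feature space is $\R^{\mathcal I}$, with standard basis $(e_a)$.
For $a=(a_1,\dots,a_M)\in\mathcal I$, let $w^a$ equal $2^{-m}e_a$ in view $(m,a_m)$ for each $m$, and zero elsewhere.
Put $\W_1=\conv\{\pm w^a\}$.

\emph{Complexity of $\W_1$.} On any sample,
\[
\frac1{\sqrt n}\sum_i\sigma_if_{w^a}(x_i)=\sum_m2^{-m}\xi_m(a),\qquad
\xi_m(a)=\frac1{\sqrt n}\sum_i\sigma_i\ip{e_a}{x_i^{(m,a_m)}} .
\]
The variance $s_m(a)^2$ of $\xi_m(a)$ is at most one.
By Bessel's inequality in each of the $q_m$ views of group $m$, $\sum_as_m(a)^2\le q_m$.
By (F2), Lemma~\ref{lem:scales} applies to $\xi_m(a)/2$.
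Thus $\sqrt n\,\Rad_n(\W_1)\le18$.

\emph{Complexity of $\M_\Theta$.}
An MKL class is isotropic.
If it contains $\W_1$, it also contains the vectors obtained from the $w^a$ by replacing every $e_a$ with one fixed unit vector $u$.
Take the sample $x_i^{(m,b)}=\chi_b(i)u$.
The components $a_m$ can be optimized separately, so~\eqref{eq:block} gives
\[
\sqrt n\,\Rad_n(\M_\Theta)\ge\sum_{m=1}^M2^{-m}\E U_{4^m}\ge M/2 .
\]
The ratio is at least $M/36$.\qed

\subsubsection*{Part ii: isotropic classes}

Let $\mathbb F$ be the field with $q_M^2$ elements.
The views are the pairs $(m,j)$ with $1\le m\le M$ and $j\in\mathbb F^2$, and every feature space is $\R$.
Choose $E_m\subset\mathbb F$ of density $1/q_m$, and for $a\in\mathbb F$ put
\[
S_m(a)=\{(j_1,j_2)\in\mathbb F^2:\ j_1a+j_2\in E_m\}.
\]
For fixed $m$ and uniform $j$, the events $j\in S_m(a)$ are pairwise independent and have probability $1/q_m$. Define
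\[
t^a_{m,j}=\frac{2^{-m}\,\mathbf 1\{j\in S_m(a)\}}{|S_m(a)|},\qquad
\W_2=\conv\{w:\ |w|\le t^a\text{ for some }a\}.
\]

\emph{Complexity of $\W_2$.}
Fix a sample.
Let $\mathbf K_{m,j}$ be the Gram matrix of view $(m,j)$, divided by $n$ and with its diagonal set to zero.
Then $\|\mathbf K_{m,j}\|_F\le1$ and $Z_{m,j}^2\le1+\sigma^\top\mathbf K_{m,j}\sigma$. Put
\[
\bar{\mathbf K}_m=\avg_{j\in\mathbb F^2}\mathbf K_{m,j},\qquad
\mathbf D_m(a)=\avg_{j\in S_m(a)}\mathbf K_{m,j}-\bar{\mathbf K}_m .
\]
By concavity and subadditivity of the square root,
\begin{equation}\label{eq:avg}
\avg_{j\in S_m(a)}Z_{m,j}\le1+|\sigma^\top\bar{\mathbf K}_m\sigma|^{1/2}+|\sigma^\top\mathbf D_m(a)\sigma|^{1/2}.
\end{equation}
The functions $\varphi_a=q_m\mathbf 1_{S_m(a)}-1$ are orthogonal for the uniform measure on $\mathbb F^2$, and have squared norm $q_m-1$.
Moreover $\mathbf D_m(a)=\avg_j\varphi_a(j)\mathbf K_{m,j}$.
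Bessel's inequality, applied to each matrix entry, gives
\[
\sum_a\|\mathbf D_m(a)\|_F^2\le q_m .
\]
Let $s_m(a)=(\|\mathbf D_m(a)\|_F/2)^{1/2}\le1$.
By (F3), Lemma~\ref{lem:scales} applies to the last term of~\eqref{eq:avg} divided by a universal constant.
The other two terms do not depend on $a$ and have bounded mean. By~\eqref{eq:dual},
\[
\sqrt n\,\hat\Rad_n(\W_2)=\E\max_a\sum_m2^{-m}\avg_{j\in S_m(a)}Z_{m,j}\le C .
\]

\emph{Complexity of $\M_\Theta$.}
Suppose $\W_2\subset\M_\Theta$.
For each $a$ there is $\theta^a\in\Theta$ with $\sum_{m,j}(t^a_{m,j})^2/\theta^a_{m,j}\le1$.
So for each $a$ some group $m$ satisfies
\begin{equation}\label{eq:cheap}
\sum_j(t^a_{m,j})^2/\theta^a_{m,j}\le1/M .
\end{equation}
One value of $m$ serves at least $q_M^2/M\ge q_m/2$ elements $a$.
Keep $q_m/2=2^p$ of them, where $p=4^m-1$, and relabel them by $b\in\{\pm1\}^p$.

Let $S'_b$ be the part of $S_m(b)$ that lies in no other kept set.
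Each other set covers a fraction $1/q_m$ of $S_m(b)$, so $|S_b'|\ge|S_m(b)|/2$.
By~\eqref{eq:cheap} and the Cauchy--Schwarz inequality,
\[
\sum_{j\in S'_b}\theta^b_{m,j}\ge M\Big(\sum_{j\in S_b'}t^b_{m,j}\Big)^2\ge M4^{-m-1}.
\]
The sets $S_b'$ are disjoint.
We may therefore set $x_i^{(m,j)}=\chi_b(i)$ for $j\in S'_b$, and set all other features to zero.
By~\eqref{eq:dual} and~\eqref{eq:block},
\[
\sqrt n\,\Rad_n(\M_\Theta)\ge\sqrt M\,2^{-m-1}\E U_p\ge\sqrt M/5 .
\]
The ratio is at least $c\sqrt M$.\qed

\subsubsection*{Part iii: individual samples}

Let $k\ge1$ be the largest integer with $k2^{k^2}\le v$, and let $p=k^2\le n$.
The views are the pairs $(b,j)\in\{\pm1\}^p\times\{1,\dots,k\}$, and every feature space is $\R$.
Let $t^b$ equal $1/k$ on the views $(b,1),\dots,(b,k)$ and zero elsewhere.
Put $\W_3=\conv\{w:|w|\le t^b\text{ for some }b\}$.

If $\W_3\subset\M_\Theta$, then each $b$ has a $\theta^b\in\Theta$ with $\sum_j1/(k^2\theta^b_{b,j})\le1$.
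So $\theta^b_{b,j}\ge1/(2k)$ for at least half of the $j$.
Consequently there is a $j$ for which this inequality holds for at least half of the $b$.
For this $j$, set $x_i^{(b,j)}=\chi_b(i)$ for all $b$, and set every other feature to $1$.
The sample is normalized, and
\[
\sqrt n\,\hat\Rad_n(\W_3)\le1+\frac{\E U_p}{k}\le2 .
\]
The maximizer in~\eqref{eq:block} is uniform and independent of $U_p$, so
\[
\sqrt n\,\hat\Rad_n(\M_\Theta)\ge\frac12\cdot\frac{\E U_p}{\sqrt{2k}}\ge\frac{\sqrt k}{6}.
\]
The ratio is at least $\sqrt k/12\ge c(\log v)^{1/4}$.\qed

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

It suffices to show that, among the metrics $\A\succeq ww^\top$, both regularizers are smallest at $\A=ww^\top$.
For the Frobenius norm, $\|\A\|_F\ge\|\A\|_{\mathrm{op}}\ge\|w\|^2=\|ww^\top\|_F$.
The resulting class is $\M_\Theta$ with $\Theta=\{(1,\dots,1)\}$.

For the group norm, write $w_l=t_lu_l$ with $t=|w|$ and unit vectors $u_l$.
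Let $\mathbf a$ be the matrix with entries $\ip{u_l}{\A_{lm}u_m}$, so that $\mathbf a\succeq tt^\top$.
The matrix $\Gamma=\beta\mathbf 1\mathbf 1^\top+(1-\beta)\mathbf I$ is positive semidefinite with positive entries. Hence
\[
\Omega(\A)=\sum_{l,m}\Gamma_{lm}\|\A_{lm}\|_F\ge\mathrm{tr}(\Gamma\mathbf a)\ge t^\top\Gamma t=\Omega(ww^\top),
\]
which identifies the class.
Finally,
\[
t^\top\Gamma t=\min_\eta\sum_lt_l^2\Big(\frac{\beta}{\eta_l}+1-\beta\Big),
\]
where $\eta$ ranges over probability vectors.
So the class is $\M_\Theta$, where $\Theta$ consists of the $\theta\ge0$ such that, for some $\eta$, $\theta_l\le\eta_l/(\beta+(1-\beta)\eta_l)$ for all $l$.
This set is convex because the bound is concave in $\eta_l$.\qed

\end{document}
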